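# The Price of Labeling Induced Abstentions: Minimax Rates for General Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a system may send a fraction $\rho\le 1/2$ of its inputs to human reviewers, is scored only on the rest, and has no other source of labels. The algorithm of Amin, DeSalvo and Rostamizadeh for this problem relies on extra reviews during training. We determine how well one can learn without them. For every continuous loss on compact spaces that has no universally best prediction, we find the minimax expected regret against finite classes, up to a constant depending only on the loss. Our learners are improper and know the input marginal. With finitely many labels, $O(\sqrt T)$ regret is possible exactly when the *square* of the gap between the Bayes risk and its maximum satisfies the curvature condition associated with mixability. For a fixed budget and class size, binary classification and least squares have regret $\Theta(\sqrt T)$, three-class classification and median regression have regret $\Theta(T^{2/3})$, and every intermediate exponent occurs. The bounds extend to learners with extra reviews, up to an additive term of order $\sqrt T$.

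## 1 Introduction

We study a system that divides a stream of examples between a model and a fixed pool of reviewers. A review spares the model a prediction, and it also produces a label. These two uses compete for the same reviewers, and the examples best suited to one need not be suited to the other.

As an illustration, consider an insurer whose staff can inspect one claim in twenty. To keep the automated decisions accurate, the staff should inspect the claims that are inherently ambiguous. To improve the model, they should inspect claims of the kind the model decides. Each inspection of the second kind hands an ambiguous claim back to the model. The insurer would like to know whether this makes learning slower, and whether it must hire more staff.

Amin et al. [2021] formalized this problem as *dual purpose labeling*. The learner competes with the smallest conditional loss $\eta$ of any hypothesis–requester pair in a class with request rate at most $\rho$. Their algorithm, DPL-IWAL, converges at the passive rate $\tilde O(1/\sqrt t)$. Its bound on the request rate exceeds $\rho$ by a term proportional to $\eta$ times a disagreement coefficient. For binary classification they also show that accuracy $\sqrt{d\eta/t}$ needs $\Omega((\eta+\rho)T)$ labels, where $d$ measures the complexity of the class. These results leave open what can be learned when the budget is fixed.

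We answer this question for all continuous losses on compact spaces, with finite classes and a known input marginal. The minimax regret is governed by a single quantity $\Psi$, computed from the Bayes risk at pairs of label distributions. Theorem 1 gives the lower bound and Theorem 2 the upper bound. Without extra labels, and for any loss with no universally best prediction, the bounds match simultaneously in the horizon, the class size and the budget. No logarithmic factors are lost.

The answer depends strongly on the loss. Let $G(m)$ be the amount by which the Bayes risk of a label distribution $m$ falls below its maximum. For finitely many labels, Theorem 3 shows that the passive rate is attainable without extra labels if and only if

$$G^2+C\cdot(\text{Shannon entropy})\quad\text{is concave for some } C.$$

With $G$ in place of $G^2$, this is the curvature condition for mixability, which gives constant regret under full feedback. Squaring removes the kinks of $G$ at the most uncertain label distributions and keeps all the others.

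The only kink of the binary zero-one loss is at the fair coin. A learner that requests at rate exactly $\rho$ can therefore have expected excess loss $O(\sqrt{d/(\rho t)})$ on every round, against any class of at most $2^d$ pairs, with no disagreement coefficient. With three classes, two of them can tie while the third is absent, and such a distribution is not the most uncertain one. The rate then drops to $t^{-1/3}$, and restoring $t^{-1/2}$ takes a constant fraction of extra reviews.

### 1.1 Related Work

The closest work is Amin et al. [2021], from which we take the model and the device of placing a noisy region of mass $\rho$ in a hard instance. Our binary result is consistent with their lower bound. For $\eta=O(\rho)$ that bound is $\Omega(\rho T)$, and for $\eta\gg\rho$ their target accuracy is finer than ours. Like their training requester, ours lies outside the reference class. Unlike them, we do not return a final pair from the class.

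Gangrade et al. [2021] study the same feedback, and trade mistakes against excess abstentions relative to an error-free competitor. We allow noisy competitors and permit no excess abstentions when the overhead is zero. In label efficient prediction [Cesa-Bianchi et al., 2005], $\rho T$ queries give regret $O(\sqrt{dT/\rho})$ for every bounded loss. Queries have no second use there, and the separation between two and three classes does not arise. We use the importance-weighted exponential update from that work.

Neu and Zhivotovskiy [2020] turn disagreement among experts into abstention under full feedback, and Puchkin and Zhivotovskiy [2021] use abstention to save labels in active learning. Van der Hoeven et al. [2022] and Castro et al. [2023] set query probabilities from the spread of the experts' predictions. These ideas motivate the exploration step of our algorithm.

In partial monitoring, Bartók et al. [2014] classify finite games, with rates that include $\sqrt T$ and $T^{2/3}$. Lattimore [2022] characterizes the exponent of $T$ for games with finitely many actions through an information ratio, and shows that intermediate exponents occur. His result leaves subpolynomial factors open and does not address request budgets or sharp dependence on a policy class. Choosing exploration by a minimax problem, as we do, follows Lattimore and Szepesvári [2020].

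Finally, mixability is due to Vovk [1998], and its description by Bayes risk curvature to van Erven et al. [2012]. Frongillo et al. [2026] describe full-feedback regret for every proper loss through a Jensen gap, up to a factor of the number of labels times $\log T$. Two-point moduli as descriptions of minimax rates go back to Donoho and Liu [1991].

## 2 Setting and Preliminaries

The prediction space $\mathcal A$ and the label space $\mathcal Y$ are compact metric spaces with $|\mathcal Y|\ge2$, and $L:\mathcal A\times\mathcal Y\to[0,1]$ is continuous. This includes every finite loss matrix with entries in $[0,1]$. For a distribution $\alpha$ on $\mathcal A$, write $\ell_\alpha(y)=\mathbb E_{a\sim\alpha}L(a,y)$.

A *pair* consists of a possibly randomized hypothesis $h$ and a request probability $R:\mathcal X\to[0,1]$. Its conditional loss is

$$\mathcal L(h,R)=\frac{\mathbb E[(1-R(x))\,\ell_{h(x)}(y)]}{\mathbb E[1-R(x)]}.$$

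The reference class $\mathcal H\times\mathcal R_\rho$ contains at most $2^d$ deterministic pairs, where $d\ge1$ is an integer. Every $r\in\mathcal R_\rho$ satisfies $\mathbb E\,r(x)\le\rho$. Let $\eta$ be the smallest conditional loss in the class.

The learner has an *overhead* $\beta\ge0$ and a budget $b=\rho+\beta$. Throughout, $\rho>0$ and $b\le1/2$. On round $t$, the learner uses the past to choose any pair $(h_t,R_t)$ with $\mathbb E_xR_t(x)\le b$. An i.i.d. example $(x_t,y_t)$ is then drawn. The learner sees $x_t$, and with probability $R_t(x_t)$ it sees $y_t$ instead of predicting. Its regret is

$$\mathbb E\sum_{t=1}^T\big(\mathcal L(h_t,R_t)-\eta\big).$$

Except in Theorem 4, the learner knows the marginal of $x$. We write $\mathrm{Reg}^*$ for the smallest regret that can be guaranteed over all input spaces, classes and distributions, given $L,T,d,\rho,\beta$.

For a label distribution $m$, define the Bayes risk, its maximum, and the *gap*:

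$$\Phi(m)=\min_a\mathbb E_mL(a,y),\qquad v=\max_m\Phi(m),\qquad G(m)=v-\Phi(m).$$

The gap is convex, weakly continuous, and 1-Lipschitz in total variation. We call $L$ *nontrivial* if $\Phi$ is not affine, or equivalently if no single prediction is best for every label.

We use the minimax theorem of Sion [1958]: minimum and maximum commute for a continuous convex–concave function on a product of compact convex sets. In particular, there is a *safe prediction* $\alpha^\circ$ with $\ell_{\alpha^\circ}(y)\le v$ for all $y$.

**Definition 1.** *A* split *consists of a label distribution $m$ and a measurable $u:\mathcal Y\to[-\frac12,\frac12]$ with $\mathbb E_mu=0$ and $\mathbb E_mu^2>0$. Its endpoints are the distributions $m_\pm=(1\pm u)m$. Its information and Jensen gap are*

$$I=\mathbb E_mu^2,\qquad J=\Phi(m)-\tfrac12\big(\Phi(m_+)+\Phi(m_-)\big).$$

About $1/I$ labels are needed to tell the endpoints apart, and a prediction made without knowing the endpoint loses $J$ on average. The Lipschitz property gives

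$$|G(m_\pm)-G(m)|\le\sqrt I/2,\qquad 0\le J\le\sqrt I/2.\tag{1}$$

## 3 Lower Bound

Any split yields a hard instance. One input has mass $\rho$ and a label distribution of maximal Bayes risk. The remaining mass is spread over $d$ inputs, each labeled according to $m_+$ or $m_-$. The reference requester spends its whole budget on the first input, while the learner needs about $d/I$ labels from the others.

There are three natural strategies. The learner can decline to learn, at cost $TJ$. It can use only its overhead, and lose $J$ per round for $d/(\beta I)$ rounds. Or it can divert requests from the first input. Each diverted request costs about $G(m)$ in lost abstention and $J/\rho$ in waiting.

**Definition 2.** *Let $\Psi=\sup\psi(m,u)$, where the supremum is over splits and*

$$\psi(m,u)=\min\left\{TJ,\ \ \frac{dJ}{\beta I},\ \ \frac dI\Big(G(m)+\frac J\rho\Big)\right\}.$$

*The middle term is omitted when $\beta=0$.*

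**Theorem 1.** *For all $L,T,d,\rho,\beta$ as in Section 2,*

$$\mathrm{Reg}^*\ge2^{-19}\,\Psi-3\sqrt{\beta dT}.$$

*The bound holds even when $\mathcal R_\rho$ contains a single requester.*

The proof, in Appendix A, shows that no adaptive strategy does much better than the best of the three. The subtracted term accounts for the loss that a learner with overhead avoids simply by abstaining more than its competitors.

## 4 Dual Purpose Labeling Algorithm

Our algorithm, DPL-Exchange, shows that these instances are the hardest ones. Its parameters are

$$B=\Psi+\sqrt{dT}+d/b,\qquad \varepsilon=B/T,\qquad\lambda=\frac{d}{2600B}.$$

We keep accounts in terms of *gain*. A prediction gains $v-L(a,y)$, and a request gains zero. A pair with request rate exactly $b$ has expected gain $(1-b)(v-\mathcal L)$, so at that rate maximizing gain minimizes conditional loss. The safe prediction has nonnegative expected gain for every label. The learner can therefore plan more requests than it can afford, cancel a random fraction, and predict safely on the canceled ones.

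The main step decides how many additional requests to plan. Let $\alpha$ describe the competitors' predictions at an input, and let $V_\alpha(y)=\mathrm{Var}_{a\sim\alpha}L(a,y)$. We choose a probability $e\in[\min\{\rho,\varepsilon\},\rho]$ and a distribution $\alpha'$ such that

$$(1-e)\big(v-\ell_{\alpha'}(y)\big)\ \ge\ v-\ell_\alpha(y)+\frac{8\lambda V_\alpha(y)}{\beta+e}-2\varepsilon\qquad\text{for all }y.\tag{2}$$

Up to $2\varepsilon$, replacing $\alpha$ by $\alpha'$ thus pays both for the requests and for the variance of importance weighting. Lemma 3 shows that (2) always has a solution. For a finite loss matrix, it is a convex feasibility problem in $e$ and $(1-e)\alpha'$.

Index the reference pairs as $(h^i,r^i)$, and let $\rho_i=\mathbb E\,r^i(x)$. We pad each requester with uniform requests:

$$\tilde r^i=r^i+(1-r^i)\gamma_i,\qquad \gamma_i=\frac{b-\rho_i}{1-\rho_i}\in[\beta,b].$$

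Padding raises the request rate to $b$ and leaves the conditional loss unchanged.

---

**Algorithm 1** DPL-Exchange

Let $Q_1$ be uniform on the reference pairs. For $t=1,\dots,T$:

1. Define $\bar r_t(x)=\sum_iQ_t(i)\tilde r^i(x)$. Let $\alpha_t(x)$ be the law of $h^i(x)$ under weights proportional to $Q_t(i)(1-\tilde r^i(x))$, or $\alpha^\circ$ if these all vanish.
2. Let $(e_t(x),\alpha'_t(x))$ solve (2) for $\alpha_t(x)$.
3. Set $q_t=\bar r_t+(1-\bar r_t)e_t$, $\ \kappa_t=b/\mathbb E_xq_t(x)$ and $R_t=\kappa_tq_t$.
4. Receive $x_t$. Request its label with probability $R_t(x_t)$. Predict from $\alpha^\circ$ with probability $q_t(x_t)-R_t(x_t)$, and from $\alpha_t'(x_t)$ with probability $1-q_t(x_t)$.
5. If no label was requested, set $Q_{t+1}=Q_t$. Otherwise set $Q_{t+1}(i)\propto Q_t(i)\exp(\lambda D_{t,i}/R_t(x_t))$, where
$$D_{t,i}=(1-\tilde r^i(x_t))\big(v-L(h^i(x_t),y_t)\big)-\big(v-\ell_{\alpha_t(x_t)}(y_t)\big).$$

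---

Since $b\le\mathbb E_xq_t(x)\le2b$, we have $\kappa_t\in[\frac12,1]$. The request rate is exactly $b$ on every round.

## 5 Regret and Label Budget Guarantees

We first bound the regret of DPL-Exchange, and then characterize the losses that need no overhead. Proofs are in Appendix B.

**Theorem 2.** *There is an absolute constant $C$ such that DPL-Exchange has regret at most $CB$. A restarted version, which needs no horizon and also requests at rate $b$, satisfies*

$$\mathbb E\,\mathcal L(h_t,R_t)\le\eta+CB(t)/t\qquad\text{for every }t,$$

*where $B(t)$ is the value of $B$ at horizon $t$.*

The difficulty is that $\Psi$ concerns only two label distributions at a time, whereas (2) concerns arbitrary mixtures of predictions and must hold for every label. We connect the two through a Bernstein-type inequality weighted by the gap (Lemma 2), followed by minimax duality.

**Corollary 1.** *If $L$ is nontrivial and $\beta=0$, then for all $T$, $d$ and $\rho\le1/2$,*

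$$2^{-19}\Psi\le\mathrm{Reg}^*\le C_L\Psi,$$

*where $C_L$ depends only on $L$.*

**Theorem 3.** *Fix $L$, $d$ and $\rho\le1/2$, and let $\beta=0$. The following are equivalent.*

1. *$\mathrm{Reg}^*=O(\sqrt T)$.*
2. *Some learner guarantees $\mathbb E\,\mathcal L(h_t,R_t)\le\eta+O(1/\sqrt t)$, uniformly over classes and distributions.*
3. *For some $C$, every split satisfies $J\,G(m)\le CI$.*

*If $\mathcal Y$ is finite, they are also equivalent to:*

4. *For some $C\ge0$, the function $G^2+C\,\mathrm{Ent}$ is concave, where $\mathrm{Ent}$ is Shannon entropy.*

So far the budget has constrained request probabilities under a known marginal. The next result removes that knowledge and caps the actual number of requests.

**Theorem 4.** *There is an algorithm that is given $L,T,\rho,\beta$ and the reference class, but not the marginal, and requests at most $bT$ labels on every run. Its expected total loss on the rounds where it predicts is at most $(1-b)T\eta+CB$, for an absolute constant $C$.*

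This algorithm always predicts on at least $(1-b)T$ rounds. Its expected average loss per prediction is therefore at most $\eta+2CB/T$.

## 6 Investigation of Specific Losses

We now evaluate $\Psi$ for common losses, scaled to $[0,1]$, and for one interpolating family. For $1<p<2$, $a\in[-1,1]$ and $y=\pm1$, let

$$L_p(a,y)=\tfrac18\big(|a|^{p/(p-1)}-ay+2y+3\big).$$

Proofs are in Appendix C.

**Corollary 2.** *Let $\beta=0$ and $\rho T\ge d$. Up to constants depending only on the loss, the minimax regret is as follows. No loss has a larger rate than row (c).*

| | Loss | $\mathrm{Reg}^*$ |
|---|---|---|
| (a) | Nontrivial, uniformly Lipschitz and strongly convex in $a$ on a convex set (squared, Brier, binary logistic with bounded scores) | $\sqrt{dT}+d/\rho$ |
| (b) | Binary zero-one; hinge with scores in $[-1,1]$ | $\sqrt{dT/\rho}$ |
| (c) | Zero-one with $K\ge3$ classes; absolute loss on $[0,1]$ | $d^{1/3}T^{2/3}+\sqrt{dT/\rho}$ |
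| (d) | $L_p$ | $T(d/T)^{p/(p+2)}+T(d/(\rho T))^{p/2}$ |

Row (d) realizes every exponent of $T$ strictly between $1/2$ and $2/3$. For the last two rows, we can also say how much overhead restores the passive rate.

**Corollary 3.** *Fix $d$ and $\rho<1/2$, and allow overhead $\beta_T\le1/2-\rho$ at horizon $T$. In row (c), $\mathrm{Reg}^*=O(\sqrt T)$ if and only if $\beta_T=\Omega(1)$. In row (d), this holds if and only if $\beta_T=\Omega(T^{1/p-1})$.*

Finite loss matrices admit no intermediate rates. Call $m$ a *tie* if there are two Bayes optimal predictions $a,a'$ under $m$ with $\mathbb E_m(L(a,y)-L(a',y))^2>0$.

**Corollary 4.** *Let $\mathcal A$ and $\mathcal Y$ be finite and $L$ nontrivial. Fix $d$ and $\rho$, and let $\beta=0$. If every tie maximizes the Bayes risk, then $\mathrm{Reg}^*=\Theta(\sqrt T)$. Otherwise $\mathrm{Reg}^*=\Theta(T^{2/3})$.*

## 7 Conclusion

We determined the minimax regret of dual purpose labeling without overhead, for finite classes and nontrivial continuous losses on compact spaces. Whether extra reviewers are needed for the passive rate depends on where the Bayes risk bends, and on how far below its maximum it lies there. Our bounds hold in expectation and in the worst case over $\eta$, and the algorithm keeps a weight for each reference pair. We have not addressed the sharp dependence on $\eta$, or implementation through an optimization oracle.

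## A Lower Bound Proof

Both bounds use the following way of shrinking a split.

**Lemma 1.** *For every split $(m,u)$ and integer $k\ge1$, there is a split $(m',u')$, with $m'$ on the segment from $m_-$ to $m_+$, such that*

$$J'\ge4^{-k}J,\qquad I'\le2\cdot4^{-k}I,\qquad|G(m')-G(m)|\le\sqrt I/2.$$

*Proof.* An interval $[s-\delta,s+\delta]\subseteq[-1,1]$ defines $m'=(1+su)m$ and $u'=\delta u/(1+su)$. This is a split, since $\mathbb E_{m'}u'=0$ and $|u'|\le\delta/(1+\delta)\le1/2$. Its information is $\delta^2\mathbb E_m[u^2/(1+su)]\le2\delta^2I$. The total variation distance from $m'$ to $m$ is at most $\sqrt I/2$.

Write $J(s,\delta)$ for its Jensen gap. Expanding the definition gives

$$J(s,\delta)=J(s-\tfrac\delta2,\tfrac\delta2)+2J(s,\tfrac\delta2)+J(s+\tfrac\delta2,\tfrac\delta2).$$

Some interval of half the length therefore keeps a quarter of the gap. Apply this $k$ times, starting from $[-1,1]$. $\square$

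*Proof of Theorem 1.* We first show that every split satisfies

$$\mathrm{Reg}^*\ge2^{-16}\psi(m,u)-2\beta T\sqrt I.\tag{3}$$

**The instance.** Let $\mathcal X=\{0,1,\dots,d\}$. Input $0$ has mass $\rho$ and a label distribution with Bayes risk $v$. Each input $i\ge1$ has mass $(1-\rho)/d$ and label distribution $m_{\sigma_i}$, where the $\sigma_i$ are independent uniform signs. For each sign vector, $\mathcal H$ contains a hypothesis that is Bayes optimal on inputs $1,\dots,d$. The only requester is $\mathbf 1[x=0]$. Put $G_i=G(m_{\sigma_i})$ and $\bar G=\frac1d\sum_{i=1}^dG_i$. Then $\eta=v-\bar G$. Expectations below include the random signs.

**One round.** Given the learner's pair, let $z_i$ be the probability that input $i$ arrives and is predicted. Let $\mu_i$ be the probability that it arrives and is requested. Put $\mu=\sum_{i\ge1}\mu_i$ and $\xi=(1-\beta/\mu)_+$, with $\xi=0$ if $\mu=0$. The budget gives $z_0\ge\xi\mu$, and the definition gives $(1-\xi)\mu\le\beta$.

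Let $\Delta_i\ge0$ be the excess risk of the learner's prediction at $i$, and let $Z=\sum_{i\ge0}z_i\in[\frac12,1]$. The risk at input $0$ is at least $v$. Since $z_i+\mu_i=(1-\rho)/d$ for all $i\ge1$,

$$
\begin{aligned}
Z\,(\mathcal L(h_t,R_t)-\eta)&\ge z_0\bar G+\sum_{i\ge1}z_i\Delta_i+\sum_{i\ge1}\mu_i(G_i-\bar G)\\
&\ge\underbrace{\sum_{i\ge1}(z_i\Delta_i+\xi\mu_iG_i)}_{S_t}+(1-\xi)\sum_{i\ge1}\mu_i(G_i-\bar G).
\end{aligned}
$$

By (1), the last term is at least $-\beta\sqrt I$. As $S_t\ge0$, the excess loss on the round is at least $S_t-2\beta\sqrt I$.

Call $i\ge1$ *open* if the current posterior probability of $\sigma_i=+$ lies in $[\frac14,\frac34]$. The excess risks of any prediction under $m_+$ and $m_-$ sum to at least $2J$. For open $i$, the posterior mean of $\Delta_i$ is therefore at least $J/2$. Similarly, that of $G_i$ is at least $(G(m)+J)/2$. Let $O_t$ be the number of open inputs and $\mu^o_t=\sum_{i\text{ open}}\mu_i$. Conditioning on the past, including the chosen pair, we get

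$$\mathbb E[S_t\mid\text{past}]\ge\frac J2\Big((1-\rho)\frac{O_t}d-\beta\Big)+\frac{G(m)}2(\mu_t^o-\beta)_+.\tag{4}$$

**Inputs stay open.** Draw in advance, for each input, the sequence of labels that successive requests will return. The posterior of $\sigma_i$ depends only on the revealed prefix of its sequence. As a function of the prefix length, it is a martingale $M_j$.

Let $k=\lfloor1/(512I)\rfloor$. We have $\mathbb E_m(\sqrt{1+u}-\sqrt{1-u})^2\le2I$. Subadditivity of squared Hellinger distance then gives $\mathrm{TV}(m_+^{\otimes k},m_-^{\otimes k})\le\sqrt{2kI}\le1/16$. Also $\mathbb E|M_k-\frac12|$ is half this total variation distance. By Doob's inequality, with probability at least $7/8$ all of $M_0,\dots,M_k$ lie in $[\frac14,\frac34]$. On that event, input $i$ can cease to be open only after $k+1$ requests made while it was open.

Let $n_t=\sum_{s\le t}\mathbb E\mu_s^o$ be the expected number of requests at open inputs through round $t$. We have shown that

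$$\mathbb EO_t\ge\frac{7d}8-\frac{n_{t-1}}{k+1}.$$

Put $n_*=d/(4096I)$, and let $\tau$ be the largest $t\le T$ with $n_{t-1}\le n_*$. For $t\le\tau$ we get $\mathbb EO_t\ge3d/4$. Since $\frac34(1-\rho)-\beta\ge\frac14$, summing (4) over $t\le\tau$ yields

$$\sum_{t=1}^T\mathbb ES_t\ge\frac{J\tau}8+\frac{G(m)}2(n_\tau-\beta\tau)_+.$$

There are three cases.

- If $\tau=T$, the right side is at least $TJ/8$.
- If $\beta\tau\ge n_*/2$, it is at least $Jn_*/(16\beta)$.
- Otherwise $n_*<n_\tau\le(\rho+\beta)\tau$ and $\beta\tau<n_*/2$. Then $\rho\tau>n_*/2$, and the right side is at least $Jn_*/(16\rho)+G(m)n_*/4$.

Each bound is at least $2^{-16}\psi(m,u)$. Some sign vector has regret at least the average, which proves (3).

**Choosing the split.** If $\beta TI\le d$, the error term in (3) is at most $2\sqrt{\beta dT}$. Otherwise, apply Lemma 1 with the least $k\ge1$ such that $2\cdot4^{-k}\beta TI\le d$. The new split satisfies $\beta TI'\le d$ and $I'\le I$. Moreover,

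$$TJ'\ge\frac{dJ}{8\beta I},\qquad\frac{J'}{I'}\ge\frac J{2I},\qquad\frac{dG(m')}{I'}\ge\frac{dG(m)}I-\frac d{2\sqrt I}\ge\frac{dG(m)}I-\frac{\sqrt{\beta dT}}2.$$

Hence $\psi(m',u')\ge\psi(m,u)/8-\sqrt{\beta dT}/2$. Apply (3) to $(m',u')$ and take the supremum over $(m,u)$. $\square$

## B Proofs of Regret and Label Budget Guarantees

### B.1 Regret Guarantees

Put $\omega=d/B=2600\lambda$ and $e(m)=\min\{\rho,\varepsilon/G(m)\}$, with $e(m)=\rho$ if $G(m)=0$. The definition of $B$ gives $\omega\le\min\{b,\varepsilon\}$. Consequently

$$\beta+e\ge\omega\quad\text{for every }e\in E:=[\min\{\rho,\varepsilon\},\rho].\tag{5}$$

Since $G\le1$, we have $e(m)\in E$. Let $a_m$ be a Bayes optimal prediction under $m$, and write $f_a=L(a,\cdot)-L(a_m,\cdot)$.

**Lemma 2.** *For every $m$ and $a$,*

$$\mathbb E_mf_a^2\le325\,(\mathbb E_mf_a+\varepsilon)\,\frac{\beta+e(m)}\omega.$$

*Proof.* Write $\Delta=\mathbb E_mf_a$, $s=\Delta+\varepsilon$ and $\sigma^2=\mathrm{Var}_mf_a\le1$. Let $A=(\beta+e(m))/\omega$, so that $A\ge1$ by (5). Since $\Delta^2\le sA$, it suffices to prove $\sigma^2\le324sA$. We may thus assume $\sigma^2\ge36s$.

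Define $u=-(9s/\sigma^2)(f_a-\Delta)$. Then $|u|\le1/2$, so $(m,u)$ is a split with $I=81s^2/\sigma^2$. Predicting $a$ under $m_+$ and $a_m$ under $m_-$ shows that

$$\Phi(m_+)+\Phi(m_-)\le2\Phi(m)+\Delta+\mathbb E_m[uf_a]=2\Phi(m)+\Delta-9s.$$

Hence $J>4s$. Let $k\ge1$ be the largest integer with $4^{1-k}s\ge\varepsilon$. Lemma 1 gives a split with

$$J'>\varepsilon,\qquad I'\le162\,s\varepsilon/\sigma^2,\qquad|G(m')-G(m)|\le9s/(2\sigma).$$

Now $TJ'>B\ge\psi(m',u')$, so another term in the definition of $\psi(m',u')$ is at most $B$. This gives $I'\ge\omega\min\{\varepsilon/\beta,\ G(m')+\varepsilon/\rho\}$, where $\varepsilon/0=\infty$. Comparing the two bounds on $I'$,

$$\sigma^2\le162\,s\,(\beta+e(m'))/\omega.$$

If $e(m')\le2e(m)$, we are done. Otherwise $e(m)<\rho$, so $e(m)=\varepsilon/G(m)$ and $G(m')<G(m)/2$. The latter forces $G(m)<9s/\sigma$. Therefore

$$\sigma^2\le\sigma<9s\,e(m)/\varepsilon\le9sA.\qquad\square$$

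**Lemma 3.** *For every $\alpha$, some $e\in E$ and $\alpha'$ satisfy (2). They can be chosen measurably in $\alpha$.*

*Proof.* Put $\Delta_\alpha(m)=\mathbb E_m\ell_\alpha-\Phi(m)$, and define

$$
\begin{aligned}
F(e,m)&=\mathbb E_m\Big[v-\ell_\alpha+\frac{8\lambda V_\alpha}{\beta+e}\Big]-(1-e)G(m)\\
&=\frac{8\lambda\,\mathbb E_mV_\alpha}{\beta+e}+eG(m)-\Delta_\alpha(m).
\end{aligned}
$$

We have $V_\alpha\le\mathbb E_{a\sim\alpha}f_a^2$ and $8\lambda=\omega/325$. By Lemma 2, at $e=e(m)$ the first term of the second line is at most $\Delta_\alpha(m)+\varepsilon$. Thus $F(e(m),m)\le2\varepsilon$ for every $m$.

The first line shows that $F$ is continuous, convex in $e$ and concave in $m$. By the minimax theorem, a single $e\in E$ satisfies $F(e,m)\le2\varepsilon$ for all $m$. Fix this $e$ and substitute $G(m)=\max_{\alpha'}\mathbb E_m[v-\ell_{\alpha'}]$. A second application gives one $\alpha'$ that works for all $m$. Taking $m$ to be a point mass yields (2).

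The triples $(\alpha,e,\alpha')$ satisfying (2) form a closed subset of a compact metric space. The Kuratowski–Ryll-Nardzewski theorem therefore gives a Borel selection. $\square$

Define the gain of padded pair $i$ and the gain of the learner by

$$w_{t,i}=(1-\tilde r^i)\big(v-L(h^i,y_t)\big),\qquad W_t=(1-q_t)(v-\ell_{\alpha'_t})+(q_t-R_t)(v-\ell_{\alpha^\circ}),$$

with all functions evaluated at $(x_t,y_t)$. The next lemma allows some freedom that Theorem 4 will need.

**Lemma 4.** *Run Algorithm 1 with any padding probabilities in $[\beta,b]$ and any $\kappa_t\in[\frac14,1]$, chosen on each round from the past. For all $i$ and $n\le T$,*

$$\sum_{t\le n}\mathbb E[w_{t,i}-W_t]\le2603B.$$

*Proof.* We suppress $t$ and the arguments $(x_t,y_t)$ where convenient. Since $\bar r\ge\beta$, (5) gives

$$R\ge\max\{\bar r,e\}/4\ge(\beta+e)/8\ge\lambda.\tag{6}$$

We can write $D_i=(1-\tilde r^i)(\ell_\alpha-L(h^i,y))-\tilde r^i(v-\ell_\alpha)$. Hence $|D_i|\le1$, and convexity of the square gives

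$$\sum_jQ(j)D_j^2\le(1-\bar r)V_\alpha+\bar r.$$

Let $\hat D_{t,i}=D_{t,i}\mathbf 1[\text{request}]/R_t(x_t)$. By (6), $|\lambda\hat D_{t,i}|\le1$. Telescoping the logarithm of the total weight and using $\exp(z)\le1+z+z^2$ for $|z|\le1$, we obtain

$$\sum_{t\le n}\Big(\hat D_{t,i}-\sum_jQ_t(j)\hat D_{t,j}\Big)\le\frac d\lambda+\lambda\sum_{t\le n}\sum_jQ_t(j)\hat D_{t,j}^2.$$

Given the past and $(x_t,y_t)$, the summand on the left has mean $w_i-(1-\bar r)(v-\ell_\alpha)$, and $\hat D_j^2$ has mean $D_j^2/R$. Taking expectations and using (6),

$$\sum_{t\le n}\mathbb Ew_{t,i}\le\frac d\lambda+4\lambda n+\sum_{t\le n}\mathbb E\Big[(1-\bar r)\Big(v-\ell_\alpha+\frac{8\lambda V_\alpha}{\beta+e}\Big)\Big].$$

Recall that $1-q=(1-\bar r)(1-e)$ and $\ell_{\alpha^\circ}\le v$. By (2), the expression inside the last expectation is at most $W_t+2\varepsilon$. Finally, $d/\lambda+(4\lambda+2\varepsilon)T\le2603B$. $\square$

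*Proof of Theorem 2.* Let $i$ be an optimal reference pair. Both its padded version and the learner request at rate $b$. Therefore

$$\mathbb E[w_{t,i}-W_t]=(1-b)\,\mathbb E[\mathcal L(h_t,R_t)-\eta].$$

By Lemma 4, the regret on every initial segment of the run is at most $C_0B$, with $C_0=5206$.

For the second claim, divide time into epochs of lengths $n=1,2,4,\dots$. At the start of an epoch, draw an independent uniform delay $U\in\{0,\dots,n-1\}$. For $U$ rounds, reuse the last pair of the previous epoch. Then start Algorithm 1 afresh with horizon $n$, and run it until the epoch ends.

On round $j$ of the epoch, the new run is at each of its steps $1,\dots,j$ with probability $1/n$. These cases contribute at most $C_0B(n)/n$ to the expected excess loss. When $j=n$, there are no other cases. It follows that the reused pair has expected excess loss at most $2C_0B(n/2)/n$. Since $B(\cdot)$ is nondecreasing and $n\le t<2n$ during the epoch, the total on round $t$ is at most $6C_0B(t)/t$. $\square$

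*Proof of Corollary 1.* We have $\mathrm{Reg}^*\le\min\{T,CB\}$, so it suffices to prove

$$\Psi\ge c_L\min\{T,\sqrt{dT}+d/\rho\}.\tag{7}$$

Since $\Phi$ is not affine, some segment of distributions has an interior point around which $\Phi$ is not locally affine. A short enough subsegment centered there has density ratios in $[\frac12,\frac32]$. It gives a split $(m,u)$ with $J>0$, and so $\Psi\ge J\min\{T,d/\rho\}$. It remains to show that $\Psi\ge c_L\sqrt{dT}$ when $d<T$. Let $\varphi(s)=G((1+su)m)$ for $s\in[-1,1]$.

Suppose $\varphi$ is non-affine on some closed interval on which $\varphi\ge g>0$. Apply Lemma 1 to the split defined by that interval, with $4^{-k}\in[\frac14\sqrt{d/T},\sqrt{d/T}]$. Since $G(m')\ge g$, both $TJ'$ and $dG(m')/I'$ are at least $c_L\sqrt{dT}$.

Otherwise $\varphi$ is affine wherever it is positive. Being convex, nonnegative and not affine, it then has a kink at an interior point $s$. For suitable constants $c,\delta_0>0$ and all $\delta\le\delta_0$, the interval $[s-\delta,s+\delta]$ gives $J'\ge c\delta$ and $I'\le2\delta^2$. Take $\delta=\delta_0\sqrt{d/T}$. Both $TJ'$ and $dJ'/(\rho I')$ are then at least $c_L\sqrt{dT}$. $\square$

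*Proof of Theorem 3.* Statement 2 implies statement 1 by summation. Under statement 3, (1) gives

$$\psi^2\le TJ\cdot\frac dI\Big(G(m)+\frac J\rho\Big)\le dT\Big(C+\frac1{4\rho}\Big),$$

and statement 2 follows from Theorem 2.

Assume statement 1. By Theorem 1, $\Psi\le C'\sqrt T$ for some $C'$ and all $T$. Take a split with $JG(m)>0$, and set $T_0=dG(m)/(IJ)$. If $T_0<1$, then $JG(m)\le I$. Otherwise take $T=\lceil T_0\rceil$, which gives $dG(m)/I\le\psi\le C'\sqrt{2T_0}$. This rearranges to $JG(m)\le2C'^2I/d$, and statement 3 follows.

Now let $\mathcal Y$ be finite. For any split,

$$\Gamma:=\frac{G(m_+)^2+G(m_-)^2}2-G(m)^2=2JG(m)+J^2+\frac{(G(m_+)-G(m_-))^2}4.$$

By (1), $2JG(m)\le\Gamma\le2JG(m)+I/2$. The Jensen gap of Shannon entropy is

$$\tfrac12\mathbb E_m\big[(1+u)\ln(1+u)+(1-u)\ln(1-u)\big]\in[I/2,\,I].$$

Thus statement 3 holds exactly when, for some $C$, the function $G^2+C\,\mathrm{Ent}$ is midpoint concave on every split. Near any interior point of the simplex, all sufficiently short segments are splits. By continuity, this condition is equivalent to concavity. $\square$

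### B.2 Label Budget

*Proof of Theorem 4.* We make two changes to Algorithm 1. On round $t$, compute $\gamma_i$ from the empirical rate of $r^i$ on $x_1,\dots,x_{t-1}$, clipped to $[0,\rho]$ and taken as zero when $t=1$. Next, let $N_t$ count the requests through round $t$, and put $U_t=N_t-bt$. Set $\kappa_t=1$ if $U_{t-1}\le0$, and $\kappa_t=1/4$ otherwise. Lemma 4 still applies. We analyze this process first and impose the cap afterwards.

Let $\delta_t$ be the largest error in the padding probabilities on round $t$. The map $z\mapsto(b-z)/(1-z)$ is 2-Lipschitz on $[0,\rho]$. Hoeffding's maximal inequality gives $\mathbb E\delta_t\le2\sqrt{d/(t-1)}$ for $t\ge2$, so $\sum_t\mathbb E\delta_t\le1+4\sqrt{dT}$.

An optimal pair satisfies $\mathbb Ew_{t,i}\ge(1-b)(v-\eta)-\mathbb E\delta_t$. The learner's expected total loss is therefore

$$v(T-\mathbb EN_T)-\sum_t\mathbb EW_t\le(1-b)T\eta-v\,\mathbb EU_T+\sum_t\mathbb E\delta_t+2603B.\tag{8}$$

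When $\kappa_t=1$, the conditional drift of $U_t$ is at least $-\delta_t$. Let $M_t$ be the martingale part of $U_t$. Considering the rounds after the last time that $U_t>0$, or all rounds if there is no such time, gives

$$-U_T\le1+\sum_t\delta_t+2\max_{t\le T}|M_t|.$$

Doob's $L^2$ inequality gives $\mathbb E\max_t|M_t|\le\sqrt T$. So (8) is at most $(1-b)T\eta+O(B)$.

The capped algorithm follows this process until it has made $\lfloor bT\rfloor$ requests, and then predicts arbitrarily. Its additional loss is at most the number of rounds on which the uncapped process has $N_{t-1}\ge\lfloor bT\rfloor$.

To bound that number, note that $\mathbb E_xq_t(x)\le3b$. The conditional mean of $\exp((U_t-U_{t-1})/4)$ is thus at most $\exp(-b/4+0.2841\cdot3b\kappa_t)$. This is at most $\exp(-b/30)$ when $U_{t-1}>0$, and at most $\exp(0.61b)\le\exp(-b/30)+b$ otherwise. Hence $\phi_t=\mathbb E\exp(U_t/4)$ satisfies

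$$\phi_t\le\exp(-b/30)\,\phi_{t-1}+b,$$

and $\phi_t\le31$ by induction. The event $N_{t-1}\ge\lfloor bT\rfloor$ implies $U_{t-1}>b(T-t+1)-1$. By Markov's inequality, the expected number of such rounds is at most

$$31\sum_{j\ge1}\exp\big((1-bj)/4\big)\le160/b\le160B.\qquad\square$$

## C Proofs for Specific Losses

We use one further bound on $J$. Observe that

$$\Phi(m_\pm)=\mathbb E_{m_\pm}L(a_m,y)+\min_a\mathbb E_m[(1\pm u)f_a].$$

Averaging over the two signs and applying Cauchy–Schwarz gives

$$J\le\max_a\Big(\sqrt{I\,\mathbb E_mf_a^2}-\mathbb E_mf_a\Big).\tag{9}$$

*Proof of Corollary 2.* By Corollary 1, it suffices to evaluate $\Psi$. Suppose all splits satisfy $J=O(I^{p/2})$ for some $p\in[1,2]$. Writing $\delta=\sqrt I$,

$$\psi\lesssim\min\Big\{T\delta^p,\frac d{\delta^2}\Big\}+\min\Big\{T\delta^p,\frac{d\delta^{p-2}}\rho\Big\}\le T\Big(\frac dT\Big)^{\frac p{p+2}}+T\Big(\frac d{\rho T}\Big)^{\frac p2}.\tag{10}$$

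By (1), this holds for every loss with $p=1$. Together with Theorem 2, it shows that no rate exceeds row (c).

The bound (10) is tight if, for each $\delta\le1/2$, some split has $I=\delta^2$, $J=\Omega(\delta^p)$ and $G(m)=\Omega(1)$. To see this, take $\delta=\frac12(d/T)^{1/(p+2)}$ and $\delta=\frac12\sqrt{d/(\rho T)}$ in turn. Below, a *two-label split* has $m$ uniform on two labels and $u=\pm\delta$ on them.

(a) We have $\mathbb E_mf_a^2=O(\|a-a_m\|^2)$ and $\mathbb E_mf_a=\Omega(\|a-a_m\|^2)$. By (9), $J=O(I)$. Use (10) with $p=2$ for the upper bound and (7) for the lower bound.

(b) With labels $\pm1$ and $\mu=\mathbb E_my$, both losses have $G(m)=|\mu|/2$. If $J>0$, then $|\mu|<|\mathbb E_m[uy]|\le\sqrt I$. With (1), this gives $JG(m)\le I/4$, and hence $\psi^2\le dT/\rho$ as in the proof of Theorem 3. Conversely, the two-label split has $J=\delta/2$. Taking $\delta=\frac12\sqrt{d/(\rho T)}$ gives $\psi\ge\frac14\sqrt{dT/\rho}$.

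(c) With $K\ge3$ classes, a two-label split has $J=\delta/2$ and $G(m)=\frac12-\frac1K\ge\frac16$. For absolute loss, $v=1/2$, and the split on $\{0,\frac12\}$ has $J=\delta/4$ and $G(m)=1/4$. So (10) is tight with $p=1$.

(d) Minimizing over $a$ gives $\Phi(m)=(3+2\mu-c_p|\mu|^p)/8$ for a constant $c_p\in(0,1)$. For $p\le2$ and any real $z$,

$$\tfrac12\big(|\mu+z|^p+|\mu-z|^p\big)\le(\mu^2+z^2)^{p/2}\le|\mu|^p+|z|^p.$$

Taking $z=\mathbb E_m[uy]$ gives $J\le c_pI^{p/2}/8$. The two-label split attains equality. It has $\Phi(m)=3/8$, while $v\ge(5-c_p)/8\ge1/2$, so $G(m)\ge1/8$. $\square$

*Proof of Corollary 3.* By Theorems 1 and 2, $\mathrm{Reg}^*=O(\sqrt T)$ if and only if $\Psi=O(\sqrt T)$. Take $p=1$ for row (c). With $d$ and $\rho$ fixed, the preceding bounds and splits give

$$\Psi\asymp\sup_{0<\delta\le1/2}\min\{T\delta^p,\ \delta^{p-2}/\beta_T,\ \delta^{-2}\}\asymp\min\{T^{2/(p+2)},\ T(\beta_TT)^{-p/2}\}.$$

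Since $p<2$, this is $O(\sqrt T)$ exactly when $\beta_T=\Omega(T^{1/p-1})$. $\square$

*Proof of Corollary 4.* By Corollary 1, (7) and (10), the regret is both $\Omega(\sqrt T)$ and $O(T^{2/3})$.

Suppose $a$ and $a'$ tie at some $m$ with $G(m)>0$. Put $f=L(a,\cdot)-L(a',\cdot)$ and $u=-\delta f$, where $\delta\le1/2$. This split has $I=\delta^2\mathbb E_mf^2$. Predicting $a$ under $m_+$ and $a'$ under $m_-$ gives $J\ge\frac\delta2\mathbb E_mf^2$. Taking $\delta=\frac12T^{-1/3}$ yields $\Psi=\Omega(T^{2/3})$.

Suppose instead that $G$ vanishes at every tie. Fix $a,a'$, and let $P$ be the polytope of distributions under which both are Bayes optimal. Let $s(m)$ be the sum of their excess risks under $m$. The function

$$m\mapsto G(m)\,\mathbb E_m\big(L(a,y)-L(a',y)\big)^2$$

is Lipschitz and vanishes on $P$. Hoffman [1952] showed that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining constraints. If $P$ is nonempty, the function is therefore $O(s(m))$. If $P$ is empty, the same holds because $s$ is bounded away from zero by compactness.

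There are finitely many choices of $a,a'$. Taking $a'=a_m$ gives $G(m)\,\mathbb E_mf_a^2\le C\,\mathbb E_mf_a$ for all $m$ and $a$. By (9), $JG(m)\le CI/4$, and Theorem 3 gives $\mathrm{Reg}^*=O(\sqrt T)$. $\square$
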